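# Deferred Repulsion: A Koksma Inequality for Random Walks on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce *deferred repulsion*, a local rule for coupling $m$ random walks that leaves the law of each walk unchanged. It applies to any finite irreducible Markov chain with rational transition probabilities, with the walkers launched in triples. We prove that the summed fluctuation of any additive statistic of the walks is $O(\sqrt H\,V)$, with exponential tails. Here $H$ is the largest expected time to cross an edge and $V$ is a total variation of the statistic. The bound does not depend on $m$, and for time averages it is also uniform in the walk length $T$. Fluctuations of averages therefore decay like $1/(mT)$ instead of $1/\sqrt{mT}$. For irrational transition probabilities, a coupling with the same guarantee exists by compactness.

For every reversible chain with $H$ above an absolute constant, the factor $\sqrt H$ is optimal up to a universal constant. For simple random walk on a non-bipartite graph, we also determine exactly what couplings without anticipation can achieve for long-run edge statistics. Repelling random walks in equilibrium are minimax optimal among them, and none satisfies our inequality unless the number of directed edges divides $m$. We give applications to graph kernels, PageRank and graphlet concentrations.

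## 1 Introduction and related work

The basic guarantee of quasi-Monte Carlo (QMC) integration is Koksma's inequality. It bounds the error by the discrepancy of the sample times the variation of the integrand (Dick et al., 2013). One well-chosen sample thus beats the Monte Carlo rate for a whole class of integrands.

Reid et al. (2024) proposed a QMC scheme for graphs. Their *repelling random walks* send walkers that share a node to different neighbours, while each walker keeps its exact law. They observed gains for graph kernels, PageRank and graphlet concentrations. Their theorems compare variances when repulsion acts at the first step only, and they left the graphlet case open. This raises the question of how far coupling can go. Can a local rule with exact marginals converge at a QMC rate in the whole sampling budget, meaning both the number of walks and their length?

We show that it can, provided repulsion may act across time. A walker that tosses a coin at a node leaves the opposite outcome there for a later visitor. To keep the marginals exact, the outcome is addressed to a different *team* of walkers. With three teams, the stock of unused outcomes stays bounded. Only this stock contributes to the error, and a Koksma inequality follows (Theorem 2.3).

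**Related work:** One family of fast schemes changes the law of the walk. Rotor walks estimate stationary frequencies with error $O(1/T)$ (Holroyd and Propp, 2010). Self-repellent walks reduce the asymptotic variance (Doshi et al., 2023), and true self-avoiding walks reach error $O(\sqrt{\log T}/T)$ (Ding and Anantharam, 2026). As in the first and last of these, we pass from balance at each node to a global bound by solving a linear equation for the chain.

A second family keeps the law and draws fresh correlated randomness at every step. It includes repelling walks, antithetic Markov chain Monte Carlo (Frigessi et al., 2000; Craiu and Meng, 2005) and Array-RQMC (L'Ecuyer et al., 2008). Related rules are analysed in load balancing (Berenbrink et al., 2015; Shiraga, 2018). Such schemes can improve the rate in $m$. They improve the rate in $T$ in special situations, such as a symmetric target (Frigessi et al., 2000) or one walker per directed edge (the scheme of Luo, 2019). Theorem 3.2 gives their exact limit. The strong approximation of Merlevède and Rio (2015) yields, by reflecting the Brownian motion, a non-local coupling of two chains with error $O(\log T/T)$ for one prescribed statistic. We know of no earlier coupling with exact marginals whose summed error is bounded uniformly in both $m$ and $T$ on general graphs.

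Storing a walk's randomness in stacks at the nodes goes back to Diaconis and Fulton (1991) and Wilson (1996). Couplings of three copies also remove obstructions in Gaussian decompositions (Hua et al., 2026) and in vector balancing (Aden-Ali, 2026).

**Sec. 2** defines the scheme and states the main theorem. **Sec. 3** gives lower bounds. **Secs 4–6** treat graph kernels, PageRank and graphlets. Full proofs are in App. A.

## 2 Deferred repulsion

Let $P$ be an irreducible transition matrix on a finite node set $\mathcal N$, with stationary law $\pi$. Let $\mathcal E=\{(x,y):P_{xy}>0\}$ be its directed edges, with $M=|\mathcal E|$ and $\pi(x,y)=\pi(x)P_{xy}$. We write $\|\cdot\|_\pi$ for the $L^2(\pi)$ norm on nodes or edges. A walk $X$ crosses the edges $e_t=(X_t,X_{t+1})$. Set
$$\tau_e=\min\{t\ge1:e_{t-1}=e\},\qquad H=\max_{x\in\mathcal N,\,e\in\mathcal E}\mathbb E_x\tau_e .$$
For simple random walk on an undirected graph, $H\le M(1+R)$, where $R$ is the largest effective resistance between two nodes (see the remark after Lemma A.1).

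We use the norm $\|Z\|_\psi=\inf\{s>0:\mathbb Ee^{|Z|/s}\le2\}$. It satisfies $\mathbb EZ^2\le2\|Z\|_\psi^2$ and $\mathbb P(|Z|>u\|Z\|_\psi)\le2e^{-u}$. The letters $C,c$ denote positive universal constants, which may change from line to line.

Call $\eta:\mathcal E\to\mathbb R$ *fair* if $\sum_yP_{xy}\eta(x,y)=0$ for every $x$.

**Definition 2.1 (Variation of an additive statistic).** An *additive statistic* has the form $F=\sum_{t<T}f_t(e_t)$. Let $u_t(x)=\mathbb E[\sum_{t\le s<T}f_s(e_s)\mid X_t=x]$. The *innovations* of $F$ are the fair functions
$$\xi_t(x,y)=f_t(x,y)+u_{t+1}(y)-u_t(x)\quad(t<T),\qquad \xi_T=0 .$$
Its *variation* is $V(F)=\sum_{t<T}\|\xi_t-\xi_{t+1}\|_\pi$.

From a fixed start, $F-\mathbb EF=\sum_t\xi_t(e_t)$. Monte Carlo error depends on the size of the innovations, whereas $V$ measures how much they change in time.

Suppose now that $P$ is rational. We first express a step through fair signs. At each node $x$, fix a binary tree whose leaves are the edges out of $x$. Call its internal vertices *forks*, and let $\mathcal E_b$ be the set of leaves below fork $b$. Given that the step lies in $\mathcal E_b$, it lies below the right child with some probability $a_b/n_b$, where $0<a_b<n_b$ are integers.

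A walker descends the tree from the root. At fork $b$ it starts a counter at $a_b$ and adds signs $\pm1$ until the counter reaches $0$ (go left) or $n_b$ (go right). With independent fair signs, this produces a step of $P$.

**Definition 2.2 (Deferred repulsion).** Let $m$ be a multiple of three, and split the walkers into three teams of equal size. The $k$th walkers of the three teams start at the same fixed node, which may depend on $k$. Each round consists of $m/3$ *slots*. In slot $k$, the $k$th walkers of the three teams take one step each, in turn.

Every fork holds one first-in-first-out queue per team, initially empty. When a walker requests a sign at a fork:

1. If its team's queue is nonempty, it removes and uses the first entry.
2. Otherwise it tosses a fresh fair sign $\varepsilon$ and uses it. It appends $-\varepsilon$ to the shorter of the other two teams' queues, breaking ties by team index.

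**Computational cost and implementation:** A step needs only the transition probabilities and queues at the current node, so different nodes can work in parallel. The rule uses no knowledge of $\pi$, $H$, the horizon or the statistic. For simple random walk, build the trees by halving sets of even size and splitting one edge off sets of odd size. A step from a node of degree $d$ then uses $O(d)$ signs on average. By Lemma A.5, the expected number of stored signs is at most $CH$ times the stationary mean number of signs per step, whatever $m$ and $T$ are.

**Theorem 2.3 (Koksma inequality for random walks).** *Let $P$ be finite, irreducible and rational, and let $X^1,\dots,X^m$ follow Def. 2.2. Each team consists of independent walks with transition matrix $P$. For every additive statistic $F$, with any horizon,*
$$\Big\|\frac1m\sum_{k=1}^m\big(F(X^k)-\mathbb EF(X^k)\big)\Big\|_\psi\le\frac{C\sqrt H}{m}\,V(F).\tag{1}$$
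*If $P$ is irreducible but not rational, a coupling with the same starting nodes and the same properties exists.*

**Proof sketch:** Each team sees only independent fair signs. For fair $\eta$, the value $\eta(e_t)$ is a weighted sum of the signs used in that step, with one weight per fork. Signs are issued in opposite pairs. So the total of $\eta$ over all walkers and steps is minus the weighted sum of the queued signs.

When the longest queue at a fork grows, a second queue is about as long. Two teams then drain these queues while only one feeds them. This keeps the queues short uniformly in $m$ and $T$. A martingale argument gives square-root cancellation among the queued signs, and summation by parts yields (1).

Since each team is internally independent, the variance for *any* square-integrable path statistic is at most three times its value for $m$ independent walks.

**Computing the variation:** Let $F=\sum_t\alpha_tf(e_t)$ with finitely many nonzero $\alpha_t$, and put $\delta_t=\alpha_t-\alpha_{t+1}$. Define $\bar f(x)=\sum_yP_{xy}f(x,y)$ and $\nabla g(x,y)=g(y)-Pg(x)$. Let $\eta_0(x,y)=f(x,y)-\bar f(x)$, and let $\eta_j=\nabla P^{j-1}\bar f$ for $j\ge1$. Then
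$$\xi_t=\sum_{j\ge0}\alpha_{t+j}\eta_j,\qquad V(F)=\sum_{t\ge0}\Big\|\sum_{j\ge0}\delta_{t+j}\eta_j\Big\|_\pi .\tag{2}$$
We have $\|\nabla g\|_\pi^2=\|g\|_\pi^2-\|Pg\|_\pi^2$. For aperiodic $P$ it follows that
$$\sum_{j\ge0}\|\eta_j\|_\pi^2=\operatorname{Var}_\pi f,\qquad\sum_{j>J}\|\eta_j\|_\pi^2=\operatorname{Var}_\pi(P^J\bar f).\tag{3}$$

For the time average, $\alpha_t=1/T$ for $t<T$, and the right side of (1) is at most
$$\frac{C\sqrt H}{mT}\sum_{j\ge0}\|\eta_j\|_\pi .$$
This series, familiar from Hannan's (1973) condition, always converges. Indeed $P^j\bar f$ approaches, geometrically fast, functions that are constant on the periodic classes, and $\nabla$ annihilates those.

## 3 Optimality

No coupling, local or not, satisfies (1) for all admissible $m$ with a constant of smaller order on a reversible chain. The obstruction already appears at $m=3$.

**Theorem 3.1 (The constant is optimal for reversible chains).** *Let $P$ be finite, irreducible and reversible. Suppose a coupling of three walks with fixed starting nodes satisfies $\operatorname{Var}\big(\sum_kF(X^k)\big)\le K^2V(F)^2$ for every additive statistic $F$. Then $H\le C(1+K^2)$.*

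Call a coupling *non-anticipating* if, given the past positions of all walkers, each walker's next step has law $P$. Repelling random walks are non-anticipating. They send $\lfloor n/d\rfloor$ of the $n$ walkers at a node of degree $d$ along each edge, and the rest along distinct random edges, assigning walkers at random.

For fair $\eta$, write $S_T(\eta)=\sum_{k\le m}\sum_{t<T}\eta(e_t^k)$ and
$$\Gamma=\sup_{\eta\ne0\text{ fair}}\ \limsup_{T\to\infty}\frac{\operatorname{Var}S_T(\eta)}{T\|\eta\|_\pi^2}.$$
By the Poisson equation, every edge function is a fair function plus a constant plus a telescoping term. So $\Gamma$ is the worst asymptotic variance of an edge statistic, relative to one walk. Independent walks have $\Gamma=m$, and deferred repulsion has $\Gamma=0$.

**Theorem 3.2 (The exact limit without anticipation).** *Consider simple random walk on a connected non-bipartite graph, and let $r=m\bmod M$. Every non-anticipating coupling of $m$ walks, from any starting nodes, has*
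$$\Gamma\ge\frac{r(M-r)}{M-1}.$$
*Repelling random walks attain equality when started from the invariant law described in App. A.3.*

The statistic $\sum_{t<T}\eta(e_t)$ has variation $\|\eta\|_\pi$. Hence, unless $M$ divides $m$, no non-anticipating coupling on such a graph satisfies (1) with any finite constant.

## 4 Application 1: graph kernels

Consider a connected undirected graph with positive edge weights. Let $P$ choose edges in proportion to their weights. The normalised adjacency matrix is $W_{xy}=\sqrt{\pi(x)/\pi(y)}\,P_{xy}$. Take coefficients $\alpha_t\to0$ with
$$A=\sum_{t\ge0}(t+1)|\alpha_t-\alpha_{t+1}|<\infty,$$
and let $\mathbf K=(\sum_t\alpha_tW^t)^2$. The 2-regularised Laplacian kernel has geometric coefficients and $A=1$, for every lengthscale.

We use graph random features (Choromanski, 2023), with deterministic weights in place of random termination. From $m$ walks started at $i$, form
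$$\phi(i)_v=\frac1m\sum_{k\le m}\sum_{t\ge0}\alpha_t\sqrt{\pi(i)/\pi(v)}\;\mathbb I(X_t^k=v).$$

**Corollary 4.1 (Kernel estimation).** *Build $\phi(i)$ and $\phi(j)$ from independent ensembles as in Theorem 2.3. Then $\phi(i)^\top\phi(j)$ is unbiased for $\mathbf K_{ij}$, and*
$$\operatorname{Var}\big(\phi(i)^\top\phi(j)\big)\le\frac{CA^4H\pi_{\max}}{m^2}\Big(1+\frac{\pi_{\max}}{m\,\pi_{\min}}\Big),$$
*where $\pi_{\max}$ and $\pi_{\min}$ are taken over nodes.*

On unweighted graphs, $H\pi_{\max}\le d_{\max}(1+R)$. The bound is therefore independent of the graph size for bounded-degree expanders and for tori of fixed dimension at least three.

## 5 Application 2: PageRank

Let $P$ be irreducible and let $\rho$ be the empirical law of the starting nodes. The PageRank vector with restart law $\rho$ and restart probability $p$ is $\mathrm{pr}=\sum_tp(1-p)^t\rho P^t$. This includes global and personalised PageRank. Its natural unbiased estimator is
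$$\widehat{\mathrm{pr}}(v)=\frac1m\sum_{k\le m}\sum_{t\ge0}p(1-p)^t\,\mathbb I(X_t^k=v).$$

**Corollary 5.1 (PageRank estimation).** *Under the coupling of Theorem 2.3, for every node $v$ and every $p\in(0,1)$,*
$$\|\widehat{\mathrm{pr}}(v)-\mathrm{pr}(v)\|_\psi\le\frac{C\sqrt{H\pi(v)}}{m}.$$

For simple random walk on an undirected graph this is at most $C\sqrt{d_v(1+R)}/m$. Keeping only the terms with $t<T$ changes the estimate by at most $(1-p)^T$.

## 6 Application 3: graphlet concentrations

Consider simple random walk on a connected non-bipartite simple graph. Let $t_{\rm rel}$ be the inverse of its absolute spectral gap. Following Chen et al. (2016), define on two-step paths
$$f_{\rm tri}(x,y,z)=\tfrac{d_y}{6}\,\mathbb I(x\sim z),\qquad f_{\rm wed}(x,y,z)=\tfrac{d_y}{2}\,\mathbb I(x\ne z,\ x\not\sim z).$$
With $\nu=\mathbb E_\pi(f_{\rm tri}+f_{\rm wed})$, the triangle concentration is $c_\triangle=\mathbb E_\pi f_{\rm tri}/\nu$.

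Apply Def. 2.2 to the chain of pairs $(X_{t-1},X_t)$, taking for $X_{-1}$ a fixed neighbour of $X_0$. Queues are then indexed by the incoming edge, and each walker is still a simple random walk. Discard $T_0\ge1$ rounds, and average over all walkers and the next $T$ rounds to get $\hat f_{\rm tri}$ and $\hat f_{\rm wed}$. Put $\hat c_\triangle=\hat f_{\rm tri}/(\hat f_{\rm tri}+\hat f_{\rm wed})$, with $0/0=0$.

**Corollary 6.1 (Graphlet estimation).** *With $s=\sqrt{\operatorname{Var}_\pi f_{\rm tri}}+\sqrt{\operatorname{Var}_\pi f_{\rm wed}}$,*
$$\|\hat c_\triangle-c_\triangle\|_\psi\le\frac{Cs\sqrt{M(R+d_{\max})}}{\nu}\Big(\frac{\sqrt{t_{\rm rel}}}{mT}+e^{-T_0/t_{\rm rel}}\Big).$$

Ordinary repulsion can instead be slightly harmful here. The first-order error of the ratio is the average of $g=(1-c_\triangle)f_{\rm tri}-c_\triangle f_{\rm wed}$, divided by $\nu$.

**Proposition 6.2 (Ordinary repulsion can increase the variance).** *Suppose the graph is $d$-regular and every edge lies in exactly $k$ triangles, with $0<k<d-1$. Start $2\le m\le M$ repelling random walks from the invariant law of App. A.3. The variance of the pooled time average of $g$ is*
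$$1+\frac{m-1}{(d-1)(M-1)}$$
*times its value for independent stationary walks.*

A large triangular lattice on the torus is an example.

## 7 Conclusion

Exact random walks can be coupled locally so that their summed error is bounded independently of their number and, for time averages, of their length. For reversible chains the edge hitting time determines the best constant.

The universal constants in our proofs are not optimised, and we report no experiments. For time averages, the bound improves on Monte Carlo only once $mT$ exceeds a multiple of $H$. It remains open whether one coupling can achieve bounded error for windows of all lengths at once.

## A Appendices

### A.1 Proof of Theorem 2.3 (Koksma inequality for random walks)

We assume that $P$ is rational until the last paragraph.

**Lemma A.1 (Hitting identity).** *Let $B$ be a nonempty set of edges out of one node. Let $\varphi(x)\in[0,H]$ be the expected number of steps from $x$ until an edge of $B$ is crossed. Then $1/\pi(B)\le H$, and*
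$$\mathbb I_B(x,y)-\pi(B)\big(1+\varphi(y)-\varphi(x)\big)$$
*is fair.*

*Proof.* Let $\kappa=\mathbb E[\varphi(X_1)\mid e_0\in B]\le H$. Conditioning on the first step gives $1+P\varphi(x)-\varphi(x)=\kappa\,\mathbb P_x(e_0\in B)$. Averaging over $\pi$ gives $\kappa\,\pi(B)=1$. Both claims follow. ∎

For $e=(x,y)$ this shows that $\mathbb E_x\tau_e\le\mathbb E_y\tau_e=1/\pi(e)$. So $H$ is at most the largest commute time plus $\max_e1/\pi(e)$. For simple random walk, the commute time between two nodes is $M$ times their effective resistance (Levin and Peres, 2017, Ch. 10). This gives $H\le M(1+R)$.

**Weights of signs.** A passage through fork $b$ uses $a_b(n_b-a_b)$ signs on average. Put
$$\lambda_b=\pi(\mathcal E_b)\,a_b(n_b-a_b),\qquad\mu_b=\lambda_bH .$$
Lemma A.1, applied to both children of $b$, gives $H\pi(\mathcal E_b)\min(a_b,n_b-a_b)\ge n_b$. Hence
$$\mu_b\ge n_b^2/2\ge2.\tag{4}$$

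Fix a fair $\eta$. For a vertex of a tree, let $\bar\eta$ be the $P$-weighted average of $\eta$ over the leaves below it. It vanishes at the root and equals $\eta$ at the leaves. Define
$$w_b=\frac{\bar\eta(\text{right child of }b)-\bar\eta(\text{left child of }b)}{n_b}.$$
The signs used in a passage through $b$ sum to $n_b-a_b$ or to $-a_b$. In both cases, $w_b$ times this sum is the change in $\bar\eta$. So $\eta(e_t)$ is the sum of the signs used in step $t$, each multiplied by the weight of its fork.

The changes in $\bar\eta$ are martingale increments with conditional variance $a_b(n_b-a_b)w_b^2$. Therefore
$$\|\eta\|_\pi^2=\sum_b\lambda_bw_b^2.\tag{5}$$

Stop after $T$ rounds. Let $q_i(b)$ be the length of team $i$'s queue at $b$. Let $U_i$ be the weighted sum of all signs in team $i$'s queues, and put $Q_i=\sum_bw_b^2q_i(b)$. Every toss issues two opposite signs at one fork, and every issued sign has been used or is queued. Hence
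$$S_T(\eta)=-(U_1+U_2+U_3).\tag{6}$$

**Lemma A.2 (Exact marginals and unread signs).** *The walkers of team $i$, together with the signs they use, are distributed as independent walkers using independent fair signs. Moreover $\mathbb E\exp(\theta U_i-\theta^2Q_i/2)\le1$ for all real $\theta$.*

*Proof.* Fix $i$ and implement the tosses as follows. Give each fork a tape of covered independent fair signs, and take a further independent fair sequence $\zeta$. A toss issues signs to two teams. If one of them is team $i$, uncover the next cell of that fork's tape, issue it to team $i$, and issue its negative to the other team. Otherwise use the next entry of $\zeta$.

The source of each toss is determined by earlier tosses and has not been used before. So the tosses are independent and fair, and this implements Def. 2.2.

Team $i$ tosses only when its queue is empty, and its queues are first-in-first-out. It therefore reads each tape in order, whatever the other teams do. Its evolution is a function of the tapes alone. Each of its requests reads a new cell, determined by the cells it has already read. This proves the first claim.

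Let $\mathcal F$ be generated by $\zeta$ and by the positions and values of the cells that team $i$ reads in $T$ rounds. By the previous paragraph, the remaining cells are independent and fair given $\mathcal F$.

Condition on $\mathcal F$ and run all three teams for $T$ rounds. Whenever one of the remaining cells is uncovered, its position is determined by $\mathcal F$ and by the remaining cells uncovered earlier. The cells uncovered in this way are finitely many, and they are exactly the final contents of team $i$'s queues. Since $\cosh(\theta w)\le e^{\theta^2w^2/2}$, the running product of $\exp(\theta w_b\varepsilon-\theta^2w_b^2/2)$ over these cells is a nonnegative supermartingale. Fatou's lemma gives the second claim. ∎

**Queue lengths.** Fix a fork and drop the subscript $b$. The first estimate is deterministic.

**Lemma A.3 (Balanced requests give short queues).** *Consider any finite sequence of requests at a fork. Let $N_i(r)$ be the number of the last $r$ requests made by team $i$, and let $Y=\max_{i,\,r\ge0}\big(N_i(r)-3r/8\big)$. At the end, every queue has length at most $1+6Y$.*

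*Proof.* At least one queue is empty at all times, because a queue grows only when the requesting team's queue is empty.

By *time $r$* we mean the moment just before the last $r$ requests, so larger $r$ is earlier. Let $q(r)$ be the longest queue length at time $r$. Let $r_0$ maximise $\Phi(r)=q(r)-r/4$. Since $q(0)\le\Phi(r_0)$, it suffices to bound $\Phi(r_0)$. We may assume that $q(r_0)\ge2$, attained by team $i$.

Let $r_1\ge r_0$ be the time just after the last addition to queue $i$ that precedes time $r_0$. At time $r_1$, queue $i$ has length
$$\ell=q(r_0)+N_i(r_1)-N_i(r_0)\ge2 .$$
Let $k$ be the team that made this addition, and $j$ the third team. The addition went to the shorter queue, so queue $j$ has length at least $\ell-1\ge1$ at time $r_1$.

Let $r_2>r_1$ be the most recent earlier time at which queue $i$ or queue $j$ is empty. It exists because the queues start empty. The request just after time $r_2$ fills that queue, so it is made by team $k$. From then until time $r_1$, queues $i$ and $j$ are nonempty and queue $k$ is empty.

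So between times $r_2$ and $r_1$, the combined length of queues $i$ and $j$ rises by one at each request of team $k$, and falls by one at every other request. At time $r_2$ this combined length belongs to a single queue. Using $N_i+N_j+N_k=r$, we obtain
$$\begin{aligned}
q(r_2)&\ge2\ell-1+(r_2-r_1)-2\big(N_k(r_2)-N_k(r_1)\big)\\
&=2q(r_0)-1-2N_i(r_0)+\big(r_1-2N_j(r_1)\big)+\big(r_2-2N_k(r_2)\big)\\
&\ge2q(r_0)-1-\tfrac34r_0+\tfrac14r_1+\tfrac14r_2-6Y .
\end{aligned}$$
As $r_1\ge r_0$, this gives $\Phi(r_2)\ge2\Phi(r_0)-1-6Y$. Since $\Phi(r_2)\le\Phi(r_0)$, the lemma follows. ∎

**Lemma A.4 (Concentration of demand).** *Let $D$ be the number of signs used at the fork during $L$ consecutive steps of one walker, with any initial law. For $|\theta|\le c/\mu$,*
$$\log\mathbb Ee^{\theta(D-\mathbb ED)}\le C\theta^2\mu\,\mathbb ED.\tag{7}$$

*Proof.* Let $D_t$ count the signs used at the fork in the first $t$ of these steps, and take $\varphi$ from Lemma A.1 with $B=\mathcal E_b$. Then
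$$Z_t=D_t-\lambda\big(t+\varphi(X_t)-\varphi(X_0)\big)$$
is a martingale. In particular $|\mathbb ED-\lambda L|\le\mu$.

*Case $L\le2H$.* Just after any sign is used, the conditional expected number of further signs at the fork is at most $n^2/4+3\mu\le4\mu$. Here $n^2/4$ accounts for the current passage, and we used (4). With $h=\lceil8\mu\rceil$, Markov's inequality gives $\mathbb P(D\ge j+h)\le\frac12\mathbb P(D\ge j)$ for $j\ge1$. Iterating and summing over $j$,
$$\mathbb E(D-x)^+\le2^{1-x/h}\,\mathbb ED\qquad(x\ge0).$$
Taylor's formula now gives
$$\mathbb Ee^{\theta D}-1-\theta\,\mathbb ED=\theta^2\int_0^\infty e^{\theta x}\,\mathbb E(D-x)^+\,dx\le C\theta^2\mu\,\mathbb ED .$$
Since $\log u\le u-1$, this implies (7).

*Case $L>2H$.* Now $\mathbb ED\ge\lambda L/2\ge\mu$. Cut the steps into at most $2L/H$ blocks of length at most $\lceil H\rceil\le2H$.

Given the past, the increment of $Z$ over a block is a sum of two centred terms. One is the centred sign count, which the first case covers, with mean count at most $3\mu$. The other has range at most $\mu$. By Hoeffding's lemma and Cauchy–Schwarz, the conditional log moment generating function of the increment is at most $C\theta^2\mu^2$. Hence
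$$\log\mathbb Ee^{\theta Z_L}\le C\theta^2\mu^2L/H=C\theta^2\mu\lambda L .$$
Finally, $D-\mathbb ED-Z_L$ is centred with range at most $2\mu$. The same two inequalities bound the left side of (7) by $C\theta^2\mu(\lambda L+\mu)\le C\theta^2\mu\,\mathbb ED$. ∎

**Lemma A.5 (Uniformly short queues).** *For all $m$, $T$, $i$ and $b$, we have $\|q_i(b)\|_\psi\le C\mu_b$.*

*Proof.* Number the slots of the first $T$ rounds consecutively. Let $D_i(s)$ count the requests of team $i$ at the fork from slot $s$ to the last slot. Its mean $\Lambda(s)$ is the same for all three teams, and
$$0\le\Lambda(s)-\Lambda(s+1)\le n^2/4\le\mu .$$
By Lemma A.2, $D_i(s)$ is a sum of independent counts of the kind in Lemma A.4. The right side of (7) is linear in the mean, so $D_i(s)$ satisfies (7) too. This is the source of the uniformity in $m$.

For an integer $l\ge0$, the slots with $l\mu\le\Lambda(s)<(l+1)\mu$ form an interval. If it is nonempty, write it as $[s,s']$. Suppose the last $r$ requests begin in one of these slots. Then, with $\{i,j,k\}=\{1,2,3\}$,
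$$8N_i(r)-3r\le5D_i(s)-3D_j(s'+1)-3D_k(s'+1)=:Y_{i,l}.$$
We have $\mathbb EY_{i,l}\le5(l+1)\mu-6(l-1)\mu=(11-l)\mu$. Hölder's inequality and (7) give, with no assumption on the dependence between teams,
$$\mathbb Ee^{\theta Y_{i,l}}\le\exp\big(\theta\mu(11-l)+C\theta^2\mu^2(l+1)\big).$$
For $\theta=c/\mu$ with $c$ small enough, this is at most $e^{c(12-l/2)}$. Summing over $i$ and $l$ gives $\mathbb Ee^{8\theta Y}\le C$. By Jensen's inequality, $\|Y\|_\psi\le C\mu$. Lemma A.3 and (4) finish the proof. ∎

**Completing the proof.** Lemma A.5, the triangle inequality and (5) give
$$\|Q_i\|_\psi\le C\sum_b\mu_bw_b^2=CH\|\eta\|_\pi^2 .$$
If $2\theta^2\|Q_i\|_\psi\le1$, then Cauchy–Schwarz and Lemma A.2 give
$$\mathbb Ee^{\theta U_i}\le\big(\mathbb Ee^{2\theta U_i-2\theta^2Q_i}\big)^{1/2}\big(\mathbb Ee^{2\theta^2Q_i}\big)^{1/2}\le\sqrt2 .$$
This holds for both signs of $\theta$. By (6), for every fair $\eta$ and every $T$,
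$$\|S_T(\eta)\|_\psi\le C\sqrt H\,\|\eta\|_\pi.\tag{8}$$
For a general additive statistic, write $\xi_t=\sum_{t\le s<T}(\xi_s-\xi_{s+1})$. Then
$$\sum_{k\le m}\big(F(X^k)-\mathbb EF(X^k)\big)=\sum_{k\le m}\sum_{t<T}\xi_t(e_t^k)=\sum_{s<T}S_{s+1}(\xi_s-\xi_{s+1}).$$
Applying (8) to each term proves (1).

For irrational $P$, take rational transition matrices $P_n\to P$ with the same support. Their couplings are probability measures on the compact space $(\mathcal N^m)^{\mathbb N}$, so a subsequence converges weakly. In the limit, each team consists of independent $P$-walks. For fixed $F$, the quantities $H$, $V(F)$ and $\mathbb E_xF$ are continuous in $P$, and the exponential moment in (1) is a finite sum. So (1) passes to the limit when $V(F)>0$. When $V(F)=0$, all innovations vanish and (1) is trivial. ∎

### A.2 Proof of Theorem 3.1 (the constant is optimal for reversible chains)

**Step 1: every edge is crossed early with constant probability.** Fix $e=(x,y)$ and put $p(j)=\mathbb P_\pi(\tau_e\le j)$. Let $G_j\ge1$ be the expected number of crossings of $e$ in $j$ steps, given that the first step is a crossing.

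By the strong Markov property, the expected number of crossings in $j$ steps is at most $G_j$ from any node, and $p(j)G_j\le2j\pi(e)$. By stationarity, $p(2j)\le2p(j)$.

Suppose $p(4)\le1/12$, and let $2L$ be the largest power of two with $p(2L)\le1/12$. Then $L$ is even and $p(2L)>1/24$. Hence $G:=G_{2L}\le96L\pi(e)$. Consider
$$F=\sum_t\alpha_t\,\mathbb I(e_t=e),\qquad\alpha_t=\big(1-|t-t_0|/L\big)^+,\qquad t_0\to\infty .$$

A reversible chain has period at most two. Since $\sum_t\alpha_t=L$ and $\sum_t(-1)^t\alpha_t=0$, we have $\mathbb EF(X^k)\to L\pi(e)$. At late times, each walker's law is pointwise at most $(2+o(1))\pi$. So $F(X^k)\ne0$ with probability at most $1/6+o(1)$, and the pooled statistic vanishes with probability at least $1/2-o(1)$. Therefore
$$\operatorname{Var}\sum_kF(X^k)\ge\big(\tfrac92-o(1)\big)L^2\pi(e)^2.\tag{9}$$

We bound $V(F)$ using (2). Here $\bar f=P_{xy}\mathbb I_x$. Put $B_j=\sum_{i<j}P^i\bar f$. For $j\le2L$ we have $0\le B_j\le G$, so $\|B_L\|_\pi^2\le GL\pi(e)$. For $1\le j\le2L$, the inequalities $PB_j\ge B_j-\bar f\ge0$ give
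$$\|\nabla B_j\|_\pi^2\le\|B_j\|_\pi^2-\|B_j-\bar f\|_\pi^2\le2\langle B_j,\bar f\rangle_\pi\le2G\pi(e).$$

The terms $\delta_t\eta_0$ in (2) contribute at most $2\sqrt{\pi(e)}$ in total. The rest of the $t$th term is $\nabla\sum_{j\ge0}\delta_{t+1+j}P^j\bar f$.

- For $t+1\ge t_0-L$, at most $2L$ of these are nonzero. Each has the form $\nabla(B_j-2B_{j'})/L$ with $j,j'\le2L$. Together they contribute at most $C\sqrt{G\pi(e)}$.
- For $t+1=t_0-L-s$ with $s\ge1$, the term is $-\nabla P^s(I-P^L)B_L/L$.

By reversibility, $\|\nabla g\|_\pi^2=\langle g,(I-P^2)g\rangle_\pi$. For $z\in[-1,1]$ and even $L$,
$$|z^s(1-z^L)|\le1,\qquad\sqrt{1-z^2}\,|z|^s(1-z^L)\le\tfrac L2(1-z^2)^{3/2}|z|^s\le CLs^{-3/2}.$$
Apply the spectral theorem, with the first bound for $s\le L$ and the second for $s>L$. The terms of the second kind then contribute at most
$$\|\nabla B_L\|_\pi+CL^{-1/2}\|B_L\|_\pi\le C\sqrt{G\pi(e)} .$$

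Thus $V(F)\le C\sqrt L\,\pi(e)$. Comparing with (9) gives $L\le CK^2$, and $p(4L)>1/12$ by the choice of $L$. Including the case $p(4)>1/12$, there is an integer $J\le C(1+K^2)$ such that
$$\mathbb P_\pi(\tau_e\le J)\ge1/12\quad\text{for every }e\in\mathcal E.\tag{10}$$

**Step 2: (10) implies $H\le CJ$.** Let $\kappa(x,y)$ be the commute time, which is a metric. Suppose the stationary path $X_0,\dots,X_J$ visits both of two distinct nodes $x,y$ with probability at least $\beta$.

Passages from one of these nodes to the other occur at long-run rate $2/\kappa(x,y)$, by the renewal theorem. Each window $[iJ,(i+1)J]$ that visits both nodes contains the completion of such a passage after its initial time. Hence $\kappa(x,y)\le2J/\beta$.

By (10), every node is visited in a window with probability at least $1/12$. Bonferroni's inequality shows that among any 24 nodes, one of the 276 pairs is visited jointly with probability at least $1/276$. That pair is at distance at most $\Delta=552J$. By (10) again, the two ends of every edge are at distance at most $24J\le\Delta$.

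Suppose $\kappa(x,y)\ge69\Delta$. A path from $x$ to $y$ then contains, for each $i=0,\dots,23$, a node whose distance from $x$ lies in $[3i\Delta,(3i+1)\Delta]$. These 24 nodes are pairwise more than $\Delta$ apart, a contradiction.

So all commute times are at most $CJ$. Also $1/\pi(e)\le12J$, by (10) and a union bound. The remark after Lemma A.1 gives $H\le CJ$. ∎

### A.3 Proof of Theorem 3.2 (the exact limit without anticipation)

For fair $\eta$, put $I_t(\eta)=\sum_k\eta(e_t^k)$. In a non-anticipating coupling these are martingale differences for the joint history. Hence $\operatorname{Var}S_T(\eta)=\sum_{t<T}\mathbb EI_t(\eta)^2$.

**Lower bound.** Fix an edge $e$, and let $\eta_j$ be the functions in (2) for $f=\mathbb I_e$. Let $n_t$ be the number of walkers with $e_t^k=e$, and $\bar n_t$ its conditional mean given the starting nodes. Then
$$n_t-\bar n_t=\sum_{j\le t}I_{t-j}(\eta_j),$$
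and the terms are orthogonal.

By aperiodicity, $\bar n_t\to m/M$ uniformly. An integer variable whose mean has fractional part $u$ has variance at least $u(1-u)$. Averaging over $t<T$ therefore gives
$$\frac{r(M-r)}{M^2}\le\limsup_{T\to\infty}\sum_{j\ge0}\frac{\operatorname{Var}S_T(\eta_j)}T .$$
The $j$th term is at most $m^2\max\eta_j^2$, which is summable in $j$. By the reverse Fatou lemma and (3), the right side is at most
$$\Gamma\sum_j\|\eta_j\|_\pi^2=\Gamma\,\frac{M-1}{M^2}.$$

**Equality.** Put $\lfloor m/M\rfloor$ walkers on every directed edge, and one more on each edge of a uniformly random $r$-subset. Label the walkers at random, and regard each as having just crossed its edge.

Suppose a node has $j$ selected incoming edges. Under the repelling rule it sends $\lfloor m/M\rfloor$ walkers along every outgoing edge, and one more along a uniform $j$-subset of them, independently of other nodes. The new selected set is thus distributed as the image of the old one under independent uniform bijections from incoming to outgoing edges. It is again uniform, so this law is invariant.

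Since $\sum_e\eta(e)=0$, the variable $I_t(\eta)$ is the sum of $\eta$ over a uniform $r$-subset of $\mathcal E$. Its variance is $\|\eta\|_\pi^2\,r(M-r)/(M-1)$. ∎

### A.4 Proofs for the applications

Let $f$ be a node function and $F=\sum_t\alpha_tf(X_t)$. Then $\eta_0=0$ and $\|\eta_j\|_\pi\le\|f\|_\pi$. By (2), $V(F)\le A\|f\|_\pi$, so
$$\Big\|\frac1m\sum_k\big(F(X^k)-\mathbb EF(X^k)\big)\Big\|_\psi\le\frac{CA\sqrt H\,\|f\|_\pi}m.\tag{11}$$
Truncating $(\alpha_t)$ does not increase $A$, and $\sum_t|\alpha_t|\le A$. So (11) extends to infinite sequences by bounded convergence.

**Corollary 4.1.** The vector $\mathbb E\phi(i)$ is row $i$ of the symmetric matrix $\sum_t\alpha_tW^t$. This gives unbiasedness and $|\mathbb E\phi(i)|\le A$.

For $z\in\mathbb R^{\mathcal N}$, apply (11) with $f(v)=z_v\sqrt{\pi(i)/\pi(v)}$ to get
$$\operatorname{Var}\big(z^\top\phi(i)\big)\le CA^2H\pi(i)|z|^2/m^2 .$$
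Conditioning on $\phi(j)$ then gives
$$\operatorname{Var}\big(\phi(i)^\top\phi(j)\big)\le\frac{CA^2H\pi_{\max}}{m^2}\Big(\mathbb E|\phi(j)|^2+|\mathbb E\phi(i)|^2\Big).$$
One walker's feature vector has length at most $A\sqrt{\pi_{\max}/\pi_{\min}}$. Independence within teams gives $\mathbb E|\phi(j)|^2\le A^2+3A^2\pi_{\max}/(m\pi_{\min})$. ∎

**Corollary 5.1.** Apply (11) with $f=\mathbb I_v$ and $\alpha_t=p(1-p)^t$, for which $A=1$. ∎

**Corollary 6.1.** Write $\tilde P$ and $\tilde H$ for the transition matrix and edge hitting time of the chain of pairs. Excursions from $x$ have mean length $M/d_x$, and each begins with $(x,y,z)$ with probability $1/(d_xd_y)$. By Wald's identity, $\tilde H\le MR+Md_{\max}$.

Let $f$ be $f_{\rm tri}$ or $f_{\rm wed}$. The function $\tilde P\bar f(x,y)=h(y)$ depends on $y$ only, and $\tilde P^J\bar f(x,y)=P^{J-1}h(y)$. By (3), for $J\ge1$,
$$\sum_{j>J}\|\eta_j\|_\pi^2\le e^{-2(J-1)/t_{\rm rel}}\operatorname{Var}_\pi f .$$
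Cauchy–Schwarz on blocks of length $\lceil t_{\rm rel}\rceil$ gives $\sum_j\|\eta_j\|_\pi\le C\sqrt{t_{\rm rel}\operatorname{Var}_\pi f}$.

The time weights have two jumps of size $1/T$. So (1) and (2) give
$$\|\hat f-\mathbb E\hat f\|_\psi\le\frac{C\sqrt{\tilde H\,t_{\rm rel}\operatorname{Var}_\pi f}}{mT}.$$
The bias at time $t\ge1$ is
$$|P^{t-1}h(X_0)-\mathbb E_\pi f|\le e^{-(t-1)/t_{\rm rel}}\sqrt{\operatorname{Var}_\pi f/\pi_{\min}},$$
and $1/\pi_{\min}\le M$. The claim follows from $\hat c_\triangle\in[0,1]$ and the identity
$$\nu(\hat c_\triangle-c_\triangle)=(1-\hat c_\triangle)(\hat f_{\rm tri}-\mathbb E_\pi f_{\rm tri})-\hat c_\triangle(\hat f_{\rm wed}-\mathbb E_\pi f_{\rm wed}).\qquad∎$$

**Proposition 6.2.** For each node $y$, every row and column of the $d\times d$ matrix $g(\cdot,y,\cdot)$ has $k$ triangle entries, $d-1-k$ wedge entries and one zero. Since $\mathbb E_\pi g=0$, all row and column sums vanish. Also $g\ne0$, because $0<c_\triangle<1$.

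It follows that different rounds are uncorrelated, and that walkers at different nodes are conditionally uncorrelated. Two given walkers arrive along a uniform ordered pair of distinct edges. If they meet, they leave along a uniform ordered pair of distinct edges. By inclusion–exclusion,
$$\sum_{x\ne x',\,z\ne z'}g(x,y,z)\,g(x',y,z')=\sum_{x,z}g(x,y,z)^2 .$$
Summing over $y$ gives $Md\,\|g\|_\pi^2$. The covariance of the two walkers in one round is therefore
$$\frac{Md\,\|g\|_\pi^2}{M(M-1)\,d(d-1)}=\frac{\|g\|_\pi^2}{(M-1)(d-1)}.$$
Adding the $m(m-1)$ covariances to the $m$ variances gives the stated factor. ∎
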